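# Recoverability of the Joint Distribution Differs Between Finite and Infinite State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a joint distribution can be recovered from missing data is usually treated as a property of the missingness graph alone. We show that it also depends on whether the variables take finitely or infinitely many values. We give a graph with three partially observed variables and one latent variable in which the joint is recoverable for all finite state spaces, assuming only positivity, but is not recoverable for integer-valued or Gaussian variables. The failure persists for mechanisms that are uniformly and arbitrarily close to missing completely at random. The same separation occurs with four variables and no latent variable, and it never occurs with two variables.

## 1 Introduction

When data are missing not at random, what can be learned depends on why values are missing. Mohan et al. [2] describe the reasons by a directed acyclic graph, the *m-graph*, and call a query *recoverable* if the graph and the distribution of the incomplete records determine it. Tian [1] gave an algorithm, REJ, for recovering the joint distribution in m-graphs with latent variables, and asked whether it is complete.

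The definition of recoverability in [1] does not say what values the variables take, and REJ does not need to know. The omission looks harmless. In causal effect identification, a graph yields either a formula that works for every state space or a finite counterexample [14]. Counterexamples for missing data also typically use a few binary variables [9]. This suggests the following question. *If the joint distribution is recoverable however many categories each variable has, is it still recoverable when the variables are counts or real measurements?*

In this paper we show that the answer is no. For the three-variable graph $G_1$ in Fig. 1 we prove the following.

- The joint is recoverable as soon as any one of the three variables has a finite state space (Theorem 1).
- For countable state spaces it is not. We determine exactly which pairs of $(X,Y)$-marginals can be confused (Theorem 2). A tail of arbitrarily small probability can change the distribution of $Y$ almost completely (Corollary 1).
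- Recoverability fails for Gaussian variables (Example 1). It also fails for integer-valued variables when every missingness pattern has conditional probability within $\varepsilon$ of $1/8$ (Theorem 3).

The separation also holds without latent variables (Theorem 4), and three variables are the fewest for which it is possible (Theorem 5). Thus no single graphical criterion can be sound and complete for both finite and infinite state spaces.

Sections 2 and 3 fix the model and the notion of recoverability and discuss earlier work. Section 4 analyzes $G_1$, and Section 5 concludes. The Supplementary Material contains two deferred proofs and Theorems 4 and 5.

## 2 Missing data models and their state spaces

We follow the notation of [1]. An m-graph is a DAG over $V\cup L\cup R$, where $V$ holds the variables of interest and $L$ the latent variables. Each partially observed $X\in V_m\subseteq V$ has an indicator $R_X\in R$, equal to $0$ if $X$ is observed and $1$ if it is missing. The variables in $V_o=V\setminus V_m$ are always observed. Children of indicators are indicators. A *model* is a distribution that factorizes according to the graph. It is a *Markov model* if $L=\emptyset$.

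Each variable in $V$ has a finite, countably infinite or Euclidean state space. In the Euclidean case $P$ denotes a density, sums are integrals, suprema are essential suprema, and identities hold almost everywhere. Latent variables are unrestricted.

```
         Z -----------> R_Y
        / \              ^
       v   v             |
       X   Y             L
        \ /              |
         v               v
        R_Z ----------> R_X
```

*Figure 1: The m-graph $G_1$. The variables $X,Y,Z$ are partially observed and $L$ is latent.*

## 3 Recoverability

The data reveal the *manifest distribution*, that is, the tables $P(V_o,S,R_S=0,R_{V_m\setminus S}=1)$ for $S\subseteq V_m$. Summing out recorded values gives the tables $P(V_o,S,R_S=0,R_{V_m\setminus S})$ [1, Proposition 1].

**Definition 1** *Fix state spaces for $V$. A query is* recoverable *if it takes the same value in any two models with the same positive manifest distribution. An m-graph is* finitely recoverable *if $P(V)$ is recoverable for every choice of finite state spaces. It is* universally recoverable *if this holds for every choice of state spaces.*

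The first sentence is the definition in [1]. All our counterexamples satisfy the stronger positivity condition $P(v,r)>0$.

### 3.1 Previous work

Sufficient conditions and algorithms for recovering $P(V)$ appear in [1–6]. Several of these algorithms are known to be incomplete [5, 7]. Nabi et al. [7] characterized recoverability of the full law $P(V,R)$. Graphical obstructions to recovering $P(V)$ are given in [3, 8, 9]. Kivva et al. [12] recently showed that the do-calculus is incomplete for identification from several marginal distributions. None of these works separates finite from infinite state spaces.

The closest results concern the number of categories. Tikka and Karvanen [10] show that for categorical variables some otherwise unidentified full laws become identified when certain matrices have full rank. Mohan and Pearl [11] use matrix inversion in a similar way. These conditions restrict both the distribution and the relative sizes of the state spaces. In our graph, recoverability holds for every finite size and every positive model, and it still fails for infinite state spaces.

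Our proofs use two classical ideas. The first is that a finite positive table is determined by its odds ratios and margins [15], a principle applied to panel attrition in [16]. The second is that transient Markov chains can have nonconstant bounded harmonic functions [17]. A related contrast is known in asset pricing, where Ross's finite-state recovery theorem needs further conditions on unbounded state spaces [18].

## 4 Recoverability of the joint in $G_1$

The only c-component of $G_1$ with more than one member is $\{R_X,R_Y\}$. With $v=(x,y,z)$, a model has the form

$$P(v,r)=P(z)P(x|z)P(y|z)\,P(r_Z|x,y)\,Q(r_X,r_Y|r_Z,z),\tag{1}$$

where the c-factor is $Q=\sum_l P(l)P(r_X|r_Z,l)P(r_Y|z,l)$. The $r_X$-margin of $Q$ depends only on $r_Z$, and its $r_Y$-margin depends only on $z$. We write

$$\pi(x,y)=P(R_Z=0|x,y),\qquad \rho(z)=P(R_Y=0|z).$$

Primes denote the quantities of a second model.

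### 4.1 Utility lemmas

We begin with what ordinary c-factor manipulations recover.

**Lemma 1** *For all state spaces, $\rho(z)$, $P(v)\pi(x,y)$, $P(z|x,y)$ and $P(x)$ are recoverable.*

*Proof:* By (1), $Q(r_X,r_Y|R_Z=0,z)$ equals the observed conditional $P(r_X,r_Y|z,R_Z=0)$. Its $r_Y$-margin gives $\rho$. Dividing $P(v,R=0)$ by $Q(0,0|0,z)$ gives $P(v)\pi(x,y)$, and normalizing over $z$ gives $P(z|x,y)$. Finally, $P(x)=\sum_{r_Z}P(x,r_Z,R_X=0)/P(R_X=0|r_Z)$. □

The remaining ambiguity is governed by two averaging equations.

**Lemma 2** *If two models have the same positive manifest distribution, there are finite positive functions $g,u$ such that $P'(v)/P(v)=g(y)/u(x)$ and*

$$u(x)=\sum_y P(y|x)\,g(y),\qquad g(y)=\sum_x P'(x|y,R_Y=0)\,u(x).\tag{2}$$

*Proof:* By Lemma 1, $\alpha=P'(v)/P(v)=\pi/\pi'$ depends only on $(x,y)$. Both models satisfy $X\perp\!\!\!\perp Y|Z$, so fixing a value of $z$ shows that $\alpha=g(y)/u(x)$. The equality $P(x)=P'(x)$ gives the first equation.

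Since $\rho=\rho'$, we have $P'(x,y,R_Y=0)\,u(x)=P(x,y,R_Y=0)\,g(y)$. Sum over $x$ and divide by the observed quantity $P(y,R_Y=0)=P'(y,R_Y=0)$. This gives the second equation. □

Thus $u$ is harmonic for the Markov chain that moves from $x$ to $y$ by $P(y|x)$ and returns by $P'(x|y,R_Y=0)$. The return step is distorted by the missingness of $Y$, which allows the chain to drift.

The next lemma constructs indistinguishable models.

**Lemma 3** *Let $P(v)>0$ satisfy $X\perp\!\!\!\perp Y|Z$, and let $\alpha=g(y)/u(x)>0$. Let $\pi(x,y)$, $\rho(z)$, $m(z)$, $m'(z)$ be functions such that $0<\pi<\min(1,\alpha)$ and such that $m,m',\rho-m,\rho-m'$ take values in $(0,\frac12)$. Suppose that*

*(a) $\sum_{y,z}P(v)(\alpha-1)=0$ for all $x$;*

*(b) $\sum_{x,z}P(v)(\alpha-1)\rho(z)=0$ for all $y$;*

*(c) $(1-\pi)\,E[m(Z)|x,y]=(\alpha-\pi)\,E[m'(Z)|x,y]$ for all $x,y$.*

*Then $P$ and $P'=\alpha P$ are the joints of two positive models of $G_1$, with binary $L$, that have the same manifest distribution.*

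*Proof:* By (a), $P'$ is a distribution, and the form of $\alpha$ preserves $X\perp\!\!\!\perp Y|Z$. In the first model, let $P(R_Z=0|x,y)=\pi$ and let $L$ be a fair bit. Let $R_X$ be a fair coin if $R_Z=0$, and let $R_X=L$ if $R_Z=1$. Put

$$P(R_Y=0|z,L=0)=2m(z),\qquad P(R_Y=0|z,L=1)=2\rho(z)-2m(z).$$

The values of $Q$ at $(r_X,r_Y)=(0,0),(0,1),(1,0),(1,1)$ are then

$$\begin{aligned}&\tfrac{\rho}{2},\ \ \tfrac{1-\rho}{2},\ \ \tfrac{\rho}{2},\ \ \tfrac{1-\rho}{2}&&\text{if }R_Z=0,\\ &m,\ \ \tfrac12-m,\ \ \rho-m,\ \ \tfrac12-\rho+m&&\text{if }R_Z=1.\end{aligned}\tag{3}$$

The second model uses $P'$, $\pi'=\pi/\alpha$ and $m'$ in place of $P$, $\pi$ and $m$. Both models are positive.

Since $P\pi=P'\pi'$, the full distributions agree on $R_Z=0$. On $R_Z=1$, the manifest distribution is determined, by subtraction, by the four tables

$$P(R_Z=1),\quad P(x,R_X=0,R_Z=1),\quad P(y,R_Y=0,R_Z=1),\quad P(x,y,R_X=R_Y=0,R_Z=1).$$

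We have $P'(1-\pi')=P\cdot(\alpha-\pi)$, which exceeds $P\cdot(1-\pi)$ by $P\cdot(\alpha-1)$. Hence the first two tables agree by (a), the third by (b), and the fourth by (c). □

The last lemma says that a countable $Z$ can carry any prescribed conditional expectations while keeping $X\perp\!\!\!\perp Y|Z$ and positivity. It is proved in Section 6.1.

**Lemma 4** *Let $\mu$ be a positive distribution on $\mathbb N^2$, let $\varphi_1,\varphi_2:\mathbb N^2\to(0,\frac12)$, and let $0<\eta\le\frac18$. There is a positive $P(x,y,z)$ with $Z\in\mathbb N^2$, $X\perp\!\!\!\perp Y|Z$ and $P(x,y)=\mu(x,y)$, and there are functions $m_1,m_2:\mathbb N^2\to(0,\frac12)$, such that*

$$E[m_i(Z)|x,y]=\varphi_i(x,y),\qquad \sup|m_i-\varphi_i|\le\eta .$$

### 4.2 Finite state spaces

**Theorem 1** *In $G_1$, if at least one of $X,Y,Z$ has a finite state space, then $P(X,Y,Z)$ is recoverable. In particular, $G_1$ is finitely recoverable.*

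*Proof:* Take $g,u$ from Lemma 2. In both models $X\perp\!\!\!\perp(Y,R_Y)|Z$, so (2) refines to

$$\begin{aligned}a(z)&:=\sum_yP(y|z)g(y),& u(x)&=\sum_zP(z|x)a(z),\\ b(z)&:=\sum_xP'(x|z)u(x),& g(y)&=\sum_zP'(z|y,R_Y=0)b(z).\end{aligned}$$

The functions $a$ and $b$ are finite because $u$ and $g$ are. Each function in the cycle $g,a,u,b,g$ is an average of the preceding one with strictly positive weights. All four therefore have the same supremum.

One of the four is defined on a finite set, so it attains this supremum. An average with positive weights equals the supremum of the averaged function only if that function is constant. Going around the cycle, all four functions equal the same constant, and $P'=P$. □

When all state spaces are finite, the joint can also be computed. Fix $z_0$ and put $K=1/P(z_0|x,y)$ and $K_\rho=K\cdot E[\rho(Z)|x,y]$. Both are recoverable. Conditional independence gives $P(x,y)=f_1(x)f_2(y)K(x,y)$, where

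$$f_1(x)=\frac{P(x)}{\sum_yK(x,y)f_2(y)},\qquad f_2(y)=\frac{P(y,R_Y=0)}{\sum_xK_\rho(x,y)f_1(x)}.$$

A positive matrix is a strict contraction in Hilbert's projective metric [19]. Reciprocals and positive diagonal scalings are isometries of that metric. Alternating the two updates therefore converges to $f_1,f_2$ up to scale. This is Sinkhorn's iteration with a different kernel in each direction.

### 4.3 Infinite state spaces

On an infinite set the supremum need not be attained. The next theorem shows that this alone is enough for recoverability to fail.

**Theorem 2** *Let $\mu,\mu'$ be positive distributions on a product of two countable sets. The following are equivalent.*

*(i) $\mu\ne\mu'$, and they are the $(X,Y)$-marginals of two models of $G_1$ with the same positive manifest distribution, for some state space of $Z$.*

*(ii) There is a positive function $g$ such that $u(x)=\sum_y\mu(y|x)g(y)$ is finite, $\mu'(x,y)=\mu(x,y)g(y)/u(x)$, and*

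$$\inf_xu(x)<g(y)<\sup_xu(x)\quad\text{for every }y.\tag{4}$$

*When they hold, $Z$ can be taken countable and $L$ binary.*

*Proof:* Assume (i) and apply Lemma 2. If $u$ were constant, (2) would give $g=u$ and $\mu=\mu'$. So each $g(y)$ is a positively weighted average of a nonconstant function, which gives (4).

Assume (ii). Since $u$ is an average of $g$, condition (4) forces both sets to be infinite, and we identify them with $\mathbb N$. Put $\alpha=g(y)/u(x)$ and

$$s_\pm(y)=\sum_x\mu(x,y)\,(\alpha(x,y)-1)^{\pm},$$

using the positive and negative parts of $\alpha-1$. Both sums are finite. Condition (4) says exactly that both are positive for every $y$, so in particular $\mu\neq\mu'$. Let $s=\max(s_+,s_-)$ and define

$$\rho_0(x,y)=\begin{cases}s_-(y)/(2s(y))&\text{if }\alpha>1,\\ s_+(y)/(2s(y))&\text{if }\alpha<1,\\ 1/2&\text{if }\alpha=1.\end{cases}$$

Then $0<\rho_0\le\frac12$ and $\sum_x\mu(x,y)(\alpha-1)\rho_0=0$ for every $y$. Set

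$$\pi=\tfrac12\min(1,\alpha),\qquad \varphi_1=\frac{(\alpha-\pi)\rho_0}{1+\alpha-2\pi},\qquad \varphi_2=\frac{(1-\pi)\rho_0}{1+\alpha-2\pi}.\tag{5}$$

The $\varphi_i$ are positive and sum to $\rho_0$, so Lemma 4 applies. Take its $P$, and put $m=m_1$, $m'=m_2$ and $\rho=m+m'$.

We check the conditions of Lemma 3. Condition (a) holds by the definition of $u$. Condition (b) holds because $E[\rho(Z)|x,y]=\rho_0$. Condition (c) holds by (5). □

Condition (4) can be met using values of very small total probability.

**Corollary 1** *Let $\mu_0$ be a positive distribution on $\{1,\dots,k\}^2$, let $y_0\le k$, and let $\varepsilon>0$. There are two positive integer-valued models of $G_1$ with the same manifest distribution such that $P(X,Y)$ is within $\varepsilon$ of $\mu_0$ in total variation, while $P'(Y=y_0)>1-\varepsilon$.*

*Proof:* Let $g(y_0)=N$ and $g(y)=1$ for the other $y\le k$. For $y>k$, let $g(y)=y$ if $y$ is even and $g(y)=1/y$ if $y$ is odd. Let $\nu_x$ be $\mu_0(\cdot|x)$ for $x\le k$ and the point mass at $x$ for $x>k$. For $0<\delta<1$ and $x,y\geq1$, put

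$$\mu(x)=(1-\delta)\mu_0(x)+\delta2^{-x},\qquad \mu(y|x)=(1-\delta/x)\,\nu_x(y)+(\delta/x)\,2^{-y}.$$

Then $u$ is finite, $\inf u=0$ and $\sup u=\infty$. So Theorem 2 applies to $\mu$ and $\mu'=\mu g/u$. As $\delta\to0$, we have $\mu\to\mu_0$, and for $x\le k$,

$$\mu'(y_0|x)\to\frac{N\mu_0(y_0|x)}{N\mu_0(y_0|x)+1-\mu_0(y_0|x)}.$$

Choose $N$ large and then $\delta$ small. □

The failure also occurs for familiar distributions.

**Example 1 (Gaussian variables)** Let

$$\Sigma=\begin{pmatrix}9&10\\10&17\end{pmatrix},\qquad \Sigma_1=\begin{pmatrix}5&2\\2&1\end{pmatrix}.$$

Under $P_0$, let $Z\sim N(0,\Sigma)$ and $(X,Y)|Z\sim N(Z,I)$. Fix $\theta\ne0$ and let $\alpha=e^{\theta(y-x)}$. Define $P\propto P_0\alpha^{-1/2}$ and $P'\propto P_0\alpha^{1/2}$. Both are Gaussian with $X\perp\!\!\!\perp Y|Z$. Their normalizing constants agree by symmetry, so $P'=\alpha P$. With $h=\theta(-5,9)^\top$, put

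$$\pi=\frac{\alpha}{1+\alpha},\qquad \rho(z)=\tfrac12e^{-\frac12z^\top(\Sigma_1^{-1}-\Sigma^{-1})z},$$

$$m(z)=\tfrac12\rho(z)e^{-\frac12|z-h|^2},\qquad m'(z)=\tfrac12\rho(z)e^{-\frac12|z+h|^2}.$$

Since $\Sigma-\Sigma_1$ is positive semidefinite, $\rho\le\frac12$, and the range conditions of Lemma 3 hold. We verify the other three.

(a) Under $P_0$, the covariance of $(X,Y)$ is $\Sigma+I$. So $Y-X$ is centered and independent of $X$. Hence $P$ and $P'$ have the same $X$-marginal.

(b) Under the Gaussian proportional to $P_0\rho$, the covariance of $(X,Y)$ is $\Sigma_1+I$. So $Y-X$ is centered and independent of $Y$. Hence $P\rho$ and $P'\rho$ have the same $Y$-marginal.

(c) Write $w=(x,y)^\top$ and $H=\Sigma_1^{-1}+2I$, so that $h=\theta H(-1,1)^\top$. Up to a common factor, $E[m(Z)|x,y]$ and $E[m'(Z)|x,y]$ equal $\int e^{-\frac12z^\top Hz+z^\top(w\pm h)}dz$. Their ratio is $e^{2h^\top H^{-1}w}=\alpha^2=(\alpha-\pi)/(1-\pi)$.

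The two models therefore produce identically distributed data. In both, $R_Z$ follows a logistic regression on $Y-X$. Yet $Y\sim N(-4\theta,18)$ in one and $Y\sim N(4\theta,18)$ in the other, and $\theta$ is arbitrary.

In this example some observation probabilities approach zero. That is not the cause of the failure.

**Theorem 3** *For every $\varepsilon>0$ there are two positive integer-valued models of $G_1$ with the same manifest distribution and different joints, both satisfying $|P(r|v)-\frac18|\le\varepsilon$ for all $r$ and $v$.*

The proof is in Section 6.2.

Every step of REJ is a sum, product or quotient of positive factors, and these steps remain valid for infinite sums. The following corollary of Theorems 1 and 3 therefore applies to REJ and to any extension by rules of the same kind.

**Corollary 2** *A procedure that reads only the m-graph and is sound for integer-valued variables is incomplete for finite variables. This remains true if soundness is required only for mechanisms that are uniformly within a fixed $\varepsilon>0$ of missing completely at random.*

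## 5 Conclusion

Recoverability for all finite state spaces is strictly weaker than recoverability for all state spaces, so a completeness theorem for missing data must say which one it concerns. A search for finite counterexamples can never refute recoverability in $G_1$. A proof of recoverability for categorical data need not carry over to the measurements from which the categories were formed.

Our graphs use an independence among the variables of interest, and our counterexamples have joint densities that are not bounded away from zero. We do not know whether either feature can be removed. We also leave open whether recoverability for all countable state spaces implies recoverability for continuous ones.

## 6 Supplementary Material

### 6.1 Proof of Lemma 4

The idea is to make $Z$ a nearly exact copy of $(X,Y)$ and to correct the error by a Neumann series.

Let $\Delta(x,y)\in(0,\frac14]$ be the minimum of $\varphi_1,\varphi_2,\frac12-\varphi_1,\frac12-\varphi_2$. Put $\kappa(n)=\min_{x,y\le n}\mu(x,y)\Delta(x,y)$. Then $0<\kappa\le1$ and $\kappa(x)\kappa(y)\le\mu(x,y)\Delta(x,y)$. For $z=(i,j)$ define

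$$A_z(x)=\begin{cases}1&x=i,\\ \eta\kappa(x)\kappa(j)&x\ne i,\end{cases}\qquad B_z(y)=\begin{cases}1&y=j,\\ \eta\kappa(i)\kappa(y)&y\ne j.\end{cases}$$

Whenever $(x,y)\ne z$, we have $A_z(x)B_z(y)\le\eta\kappa(x)\kappa(y)$. Hence the operator

$$(T\psi)(x,y)=\frac1{\mu(x,y)}\sum_{z\ne(x,y)}\mu(z)A_z(x)B_z(y)\psi(z)$$

on bounded functions satisfies $|T\psi|\le\eta\Delta\|\psi\|_\infty$ pointwise. In particular $\|T\|\le\frac1{32}$, so $I+T$ is invertible.

Let $\psi_0=(I+T)^{-1}1$ and $\psi_i=(I+T)^{-1}\varphi_i$. Then $\frac12\le\psi_0\le2$ and $\|\psi_i\|_\infty\le1$ for $i=1,2$. Define

$$P(x,y,z)=\mu(z)\psi_0(z)A_z(x)B_z(y),\qquad m_i=\psi_i/\psi_0 .$$

Summing over $z$ gives $\sum_zP=\mu\cdot(I+T)\psi_0=\mu$ and $\sum_zP\,m_i=\mu\cdot(I+T)\psi_i=\mu\varphi_i$. So $P$ is a positive distribution with the required marginal and conditional expectations. It factorizes given $z$. Finally,

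$$|m_i-\varphi_i|=\frac{|\varphi_iT\psi_0-T\psi_i|}{\psi_0}\le4\eta\Delta\le\min(\eta,\Delta/2),$$

which also shows that $0<m_i<\frac12$. □

### 6.2 Proof of Theorem 3

We choose $\mu$ and $g$ so that the construction in Theorem 2 is nearly uniform. Let $\frac34\le\lambda<1$ and $\delta=1-\lambda$. On $\mathbb Z$, let $\nu(x)\propto\lambda^{|x|}$ be a probability distribution and let $k(n)=2^{-|n|}/3$. Put

$$\mu(x,y)=\nu(x)k(y-x),\qquad g(y)=1+\delta\sum_{j\le y}\nu(j).$$

Both $g$ and $u$ lie between $1$ and $1+\delta$. So $\alpha\to1$ uniformly as $\lambda\to1$.

Define $D_y(n)=(g(y+n)-g(y))/(\delta\nu(y))$. Since $\lambda^{|n|}\le\nu(y+n)/\nu(y)\le\lambda^{-|n|}$,

$$|D_y(n)-n|\le|n|(\lambda^{-|n|}-1).$$

Using $u(y-n)=\sum_jk(j)g(y-n+j)$, we obtain

$$F_y(n):=\frac{\mu(y-n,y)\,(\alpha(y-n,y)-1)}{\delta\nu(y)^2}=-\frac{k(n)\,\nu(y-n)}{\nu(y)\,u(y-n)}\sum_jk(j)D_y(j-n).$$

We have $|D_y(j-n)|\le(|j|+|n|)(4/3)^{|j|+|n|}$. Two facts follow.

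- For each $n$, dominated convergence in $j$ gives $\sup_y|F_y(n)-nk(n)|\to0$ as $\lambda\to1$.
- For an absolute constant $C$, $|F_y(n)|\le C(1+|n|)(8/9)^{|n|}$.

Dominated convergence in $n$ now gives

$$\frac{s_\pm(y)}{\delta\nu(y)^2}=\sum_nF_y(n)^\pm\to\sum_{n>0}nk(n)=\frac23,$$

uniformly in $y$. For $\lambda$ near $1$, both $s_\pm$ are therefore positive, so (4) holds. Moreover $s_+/s_-\to1$ uniformly.

In the proof of Theorem 2 we then have $\rho_0,\pi,\pi'\to\frac12$ and $\varphi_1,\varphi_2\to\frac14$, all uniformly. Letting $\eta\to0$ in Lemma 4 gives $m,m'\to\frac14$ uniformly, with $\rho=m+m'$. By (3), every $P(r|v)$ tends uniformly to $\frac18$ in both models. All the state spaces are countable and can be relabeled by integers. □

### 6.3 Markov models

Let $G_2$ be obtained from $G_1$ by replacing $L$ with a partially observed variable $A$. Its indicator $R_A$ has parents $Z,R_Z,R_X,R_Y$.

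**Theorem 4** *The Markov m-graph $G_2$ is finitely recoverable. It is not recoverable for integer-valued $X,Y,Z$ and binary $A$, even if every indicator has conditional probabilities within $\varepsilon$ of $\frac12$ given its parents.*

*Proof:* Ignoring $A$ and $R_A$ gives a model of $G_1$. So $P(x,y,z)$ is recoverable for finite variables by Theorem 1. The variable $A$ is independent of $(X,Y,Z,R_Z)$, and

$$P(a,R_Z=0)=\sum_{z,r_X,r_Y}\frac{P(a,z,r_X,r_Y,R_Z=R_A=0)}{P(R_A=0|z,r_X,r_Y,R_Z=0)}.$$

This recovers $P(a)$ and hence the joint.

For the counterexample, fix a small $\tau>0$. Take the two models of Section 6.2, with $\pi,\pi'$ within $\tau$ of $\frac12$ and $m,m'$ within $\tau^4$ of $\frac14$. Write $s=(-1)^{r_X}$ and $t=(-1)^{r_Y}$, and put

$$b(z)=2(m+m')-1=O(\tau^4),\qquad d(z)=2(m-m')/\tau^2=O(\tau^2).$$

Let $\sigma=0$ if $R_Z=0$. If $R_Z=1$, let $\sigma=1$ in the first model and $\sigma=-1$ in the second. Since $\rho=m+m'$, equation (3) reads

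$$Q=\tfrac14(1+tb+\sigma\tau^2d\,st).$$

Enlarge $Z$ to $(Z,\zeta)$, where $\zeta$ is an independent fair sign, and let $A$ be a fair sign. Keep $\pi,\pi'$, and set

$$P(s|a,r_Z)=\tfrac12(1+\sigma\tau^2as),\qquad P(t|a,z,\zeta)=\tfrac12\big(1+t(b+ad+\tau a\zeta)\big).$$

Averaging their product over $a$ and $\zeta$ gives $Q$.

If $R_Z=0$, let $R_A$ be a fair coin. The full distributions of the two models then agree on $R_Z=0$.

If $R_Z=1$, let $P(R_A=0|z,\zeta,s,t,R_Z=1)=\frac12(c_0+c_1\zeta)$, where

$$c=\frac{4Q}{1-\tau^4},\qquad c_0=\frac{c}{1+tb},\qquad c_1=-c\,\sigma\tau st-\frac{c_0d}{\tau}.$$

Here $c_0=1+O(\tau^4)$ and $c_1=O(\tau)$. So all indicator probabilities are $\frac12+O(\tau)$. Averaging over $\zeta$,

$$\begin{aligned}P(a,s,t,R_A=0|x,y,z,R_Z=1)&=\tfrac1{16}(1+\sigma\tau^2as)\big[c_0(1+tb)+at(c_0d+c_1\tau)\big]\\&=\tfrac{c}{16}(1+\sigma\tau^2as)(1-\sigma\tau^2as)=\tfrac14Q .\end{aligned}$$

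Consequently $P(s,t,R_A=1|x,y,z,R_Z=1)=\frac12Q$. On $R_Z=1$ the pair $(Z,\zeta)$ is missing. Each manifest entry there is thus $\frac14$ or $\frac12$ times the corresponding entry for $G_1$, and these agree in the two models. □

### 6.4 Graphs with two variables

Let $V=\{X,Y\}$. We may give an always observed variable an isolated indicator, and add an isolated variable if $|V|=1$, since neither affects recoverability.

We work with the latent projection. It has the same separations as the m-graph, and any model that realizes its bidirected edges by independent latent variables is a model of the m-graph [20]. We write $\ast\!\!\to$ for an edge that is either $\to$ or $\leftrightarrow$.

**Theorem 5** *An m-graph with at most two variables in $V$ is finitely recoverable if and only if it is universally recoverable. This happens exactly when none of the following occurs, for either naming of the variables:*

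1. *$X\ \ast\!\!\to R_X$;*
2. *$X\ \ast\!\!\to Y\leftrightarrow R_X$;*
3. *$X\ \ast\!\!\to R_Y\to R_X$ and $R_Y\leftrightarrow R_X$;*
4. *$X\ \ast\!\!\to R_Y$ and $Y\ \ast\!\!\to R_X$, with $X,Y$ adjacent and $R_X,R_Y$ adjacent.*

Several of these obstructions are known [3, 8, 9], and bivariate graphs were examined by computer search in [13]. We give a full proof because we need the exact dichotomy.

*Proof:* Suppose that no pattern occurs. We first note that $P(X)$ is recoverable if every path from $X$ to $R_X$ has $R_Y$ as its only interior node. If there is no such path, or if $R_Y\to R_X$ is absent, then $X\perp\!\!\!\perp R_X$. Otherwise, excluding pattern 3 gives $X\perp\!\!\!\perp R_X|R_Y$. There are now three cases.

- *$X,Y$ are not adjacent.* They are independent, and the observation recovers both marginals.
- *$X,Y$ are adjacent and $R_X,R_Y$ are not.* Excluding pattern 2 gives $R_X\perp\!\!\!\perp(X,R_Y)|Y$ and $R_Y\perp\!\!\!\perp(Y,R_X)|X$. Hence $P(R=0|x,y)=P(R_X=0|y,R_Y=0)\,P(R_Y=0|x,R_X=0)$, which recovers the joint.
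- *Both pairs are adjacent.* Excluding pattern 4, we may assume that $Y$ is the only neighbor of $X$. The observation recovers $P(Y)$. Excluding pattern 2 gives $P(x|y)=P(x|y,R=0)$.

These formulas hold for all state spaces.

Conversely, we give two binary models for each pattern, indexed by $e=\pm e_0$ with $e_0>0$ small. Variables take values $\pm1$, and nodes not mentioned are independent fair coins. Let $W$ have distribution $(1+ew)/2$, and put $p(w)=1/(2(1+ew))$. An indicator that equals $0$ with probability $p(W)$ satisfies $P(w,R=0)=\frac14$ in both models. A bidirected edge at an otherwise parentless variable can transmit its value, by making the variable a copy of the latent.

*Pattern 1.* Let $X=W$, and let $R_X=0$ with probability $p(X)$.

*Pattern 2.* Let $W$ be the latent parent of $Y$ and $R_X$. Let $X$ be a fair sign, let $Y=XW$, and let $R_X=0$ with probability $p(W)$. Then $P(x,y,R_X=0)=\frac18$ and $P(y,R_X=1)=\frac14$, while $E[XY]=e$.

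*Pattern 3.* Let $X=W$ and $(-1)^{R_Y}=XL$, where the shared latent $L$ is a fair sign. Then $R_X$ can compute $X$ from its parents and act as in pattern 1. The indicator $R_Y$ is a fair coin independent of $(X,R_X)$.

*Pattern 4.* We may assume that pattern 2 is absent. Then $X\leftrightarrow R_Y$ can occur only when the sole edge between $X$ and $Y$ is $X\to Y$, and symmetrically. So $R_Y$ can be given the value of $X$ and $R_X$ the value of $Y$, for any joint of $X,Y$. Take

$$P(x,y)=\tfrac14(1+ex)(1+xy/2),\qquad P(R_Y=0|x)=p(x).$$

We will make $R_X$ a fair coin whenever $R_Y=0$. The tables with $R_Y=0$ then do not depend on $e$, and it remains only to match the table of $X$ on $R_X=0$. Note that $E[Y|x]=x/2$.

If the indicators are joined by a directed edge, name them so that $R_Y\to R_X$. Set

$$P(R_X=0|y,R_Y=1)=\frac{1-4ey}{2(1-4e^2)}.$$

Since $P(x,R_Y=1)=(1+2ex)/4$, we get $P(x,R_X=0,R_Y=1)=\frac18$.

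If $R_X\leftrightarrow R_Y$, let the latent be a pair of independent bits $B_1,B_{-1}$ with $P(B_x=0)=p(x)$, and let $R_Y=B_X$. Let $R_X$ be a fair coin unless both bits equal $1$. On that event, whose probability is near $\frac14$, choose the conditional probability of $R_X=0$ so that

$$P(R_X=0|y)=\frac{1-2ey}{2(1-e^2)}.$$

This is possible for small $e_0$, and it gives $P(x,R_X=0)=\frac14$.

In every case the two models are positive, have the same manifest distribution, and have different joints. □
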